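# Sharp Limits for No-Diagonal Bootstrap Bandwidth Selection Using a Nonrandom $h$-Dependent Pilot Bandwidth

Claude

*Autonomous unpublished manuscript*

**Keywords:** bootstrap bandwidth choice, kernel density estimation, minimax lower bound, pilot function

**AMS:** 62G07, 62G20

## Abstract

We study the bandwidth selector that minimizes the no-diagonal bootstrap estimate of $\mathrm{MISE}(h)-\int f^2$, when the pilot bandwidth is an arbitrary nonrandom function of $h$ tending to zero. The kernel and the pilot kernel are smooth and rapidly decreasing, of orders $k$ and $l\le 2k$. We consider compact families of smooth densities in which the optimal bandwidth varies but does not determine a certain ratio of density functionals. Rescalings of two suitable normal mixtures form such a family. We find the asymptotic minimax relative error over all these pilot functions, including its constant. The rate is $n^{-2l/(2l+4k+1)}$, or $n^{-4/13}$ for Gaussian kernels, the same as for a constant pilot. On the rescalings of a single smooth density, however, a suitable pilot function gives the rate $n^{-1/2}$. For two smooth shapes with different ratios we find the exact trade-off. With Gaussian kernels, rates $n^{-r_1}$ and $n^{-r_2}$, $0<r_2\le r_1\le 1/2$, can be attained uniformly over an interval of scales if and only if $4r_1+9r_2\le 4$.

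## 1. Introduction

Plug-in and bootstrap bandwidth selectors need a pilot bandwidth $g$, which is often allowed to vary with the candidate bandwidth $h$; see Sheather and Jones (1991). This freedom can be valuable. With second-order kernels, smoothed cross-validation with a constant pilot has relative rate $n^{-4/13}$ (Hall, Marron and Park 1992). Jones, Marron and Park (1991) improved this by taking $g$ proportional to $h^{-2}$. They reached $n^{-1/2}$ by also keeping the diagonal terms and tuning the proportionality constant to the density.

Chacón (2007) and Chacón, Montanero and Nogales (2008) went beyond power laws, using general pilot functions in a no-diagonal bootstrap criterion. For a kernel of order $k$ and a pilot kernel of order $l\le2k$, Theorem 3 of Chacón (2007) gives the cross-validation rate $n^{-1/(4k+2)}$. A well-chosen constant pilot gives $n^{-r}$, where
$$r=\frac{2l}{2l+4k+1}.$$
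For $l>2k$ a constant pilot already gives $n^{-1/2}$ (Hall, Marron and Park 1992), so we leave that case aside.

We ask what an arbitrary pilot function can achieve in this criterion, with no continuity or parametric form assumed. The rate $n^{-r}$ turns out to be the best possible as soon as two suitably different shapes of density are allowed. We give the best constant and a pilot function attaining it. On one prescribed shape the rate $n^{-1/2}$ is possible, and we determine its exact cost at a second shape.

These lower bounds do not follow from the information bounds of Hall and Marron (1991) or Fan and Marron (1992), since they hold on parametric families where other selectors are root-$n$ consistent. We know of no earlier lower bound that uses the form of the criterion and covers arbitrary pilot functions.

Our pilots may depend on the family of densities, and in Theorem 1 on an estimated scale. They may not depend on which member of the family is true. We make no claim about fully data-driven pilots, or about the different criterion of Jones, Marron and Park (1991).

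## 2. Bootstrap selection with a pilot function

Let $X_1,\dots,X_n$ be a sample from a density $f$. Write $K_h(x)=K(x/h)/h$ and $R(K)=\int K^2$. The MISE of the estimator $n^{-1}\sum_iK_h(x-X_i)$ is minimized at a bandwidth $h_{0n}=h_{0n}(f)$. The no-diagonal bootstrap estimate of $M(h)=\mathrm{MISE}(h)-R(f)$ is
$$M_n^*(h,g)=\frac{R(K)}{nh}+\frac1{n(n-1)}\sum_{i\ne j}(\tilde K_h*\bar L_g)(X_i-X_j),$$
where $\tilde K=(1-1/n)K*K-2K$, $\bar L=L*L$, and $L$ is the pilot kernel. The value $g=0$ means no presmoothing, so that $\mathbb EM_n^*(h,0)=M(h)$.

Put $h_n=n^{-1/(2k+1)}$. By *pilot functions* we mean nonrandom Borel functions $g_n:D_n\to[0,\infty)$, on nonrandom Borel sets $D_n\subset(0,\infty)$, that tend to zero uniformly on $D_n\cap[h_n/C,Ch_n]$ for every $C$. The search set $D_n$ may be a grid, an interval or the whole half-line.

A *bootstrap selector* is any statistic $H^*\in D_n$ such that, for some pilot functions,
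$$M_n^*\{H^*,g_n(H^*)\}\le\inf_{h\in D_n}M_n^*\{h,g_n(h)\}+n^{-2}.\tag{1}$$
The tolerance allows for an infimum that is not attained. The relative error is $\mathcal E_n=H^*/h_{0n}-1$.

## 3. Error formulas

Let $\kappa$ and $\Lambda$ be the Fourier transforms of $K$ and $\bar L$. Define $\nu>0$ and $\lambda\neq0$ by
$$\{1-\kappa(u)\}^2\sim\frac{\nu u^{2k}}{2k},\qquad 1-\Lambda(u)\sim\lambda u^l\qquad(u\to0).$$
For Gaussian kernels, $\nu=\lambda=1$. Put $m=k+l/2$, $\theta_j=R(f^{(j)})$, and
$$s(f)=\Big\{\frac{R(K)}{\nu\theta_k}\Big\}^{1/(2k+1)},\qquad \psi(f)=\frac{\theta_m}{\theta_{l/2}}.$$
Thus $h_{0n}\sim s(f)h_n$.

The following approximation, made precise in Section 5, explains our results:
$$M_n^*\{h,g_n(h)\}\approx M_n^*(h,g)+\lambda\theta_{l/2}\{g_n(h)^l-g^l\}.$$
A pilot function therefore adds a penalty to the constant-pilot criterion. We can choose the shape of the penalty, but its weight $\theta_{l/2}$ is set by the density, whereas the bias to be removed is proportional to $\theta_m$.

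For instance, take $g_n(h)^l=c^ln^{-r}\{1+\nu\gamma h^{2k}/(2k)\}$. The asymptotic mean square of $n^r\mathcal E_n$ is then
$$V(f;c,\gamma)=\frac{\lambda^2c^{2l}(\theta_m-\gamma\theta_{l/2})^2+2c^{-4k-1}R(\bar L^{(2k)})\theta_0}{(2k+1)^2\theta_k^2}.$$
The case $\gamma=0$ is the classical formula for a constant pilot, and the bias disappears when $\gamma=\psi(f)$. We shall see that the best a pilot function can do is to adapt $\gamma$ to $s(f)$ while using a single level $c$.

## 4. Asymptotics

Let $W^m$ be the Sobolev space of functions with square integrable derivatives of orders $0,\dots,m$. We use the following conditions.

**(K)** $K$ and $L$ are symmetric kernels in the Schwartz class, of orders $k$ and $l\le2k$.

**(D1)** $\mathcal F=\{f_{a,s}:a\in\mathcal A,\ s\in I\}$ is a family of densities, where $\mathcal A$ is a compact metric space and $I=[s_-,s_+]$ with $0<s_-<s_+$. The map $(a,s)\mapsto f_{a,s}$ is continuous into $W^m$, and $s(f_{a,s})=s$.

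**(D2)** For some $s\in I$, the ratio $\psi(f_{a,s})$ is not constant in $a$.

The simplest case is a *two-shape family*: $f_{a,s}(x)=f_a(x/s)/s$ for $a=1,2$, where $f_a\in W^m$, $s(f_a)=1$ and $\psi(f_1)\ne\psi(f_2)$. Here (D2) holds at every $s$.

For an example, take an equal mixture of $j$ unit normal densities whose consecutive means are $d$ apart. As $d\to\infty$, each $\theta_i$ tends to $1/j$ times its normal value. Hence the scale-free quantity $\psi\theta_k^{-2k/(2k+1)}$ tends to $j^{2k/(2k+1)}$ times its normal value. A normal density and a well-separated two-component mixture thus generate a two-shape family.

Define
$$\Gamma=\min_{c>0}\ \max_{s\in I}\ \min_{\gamma\in\mathbb R}\ \max_{a\in\mathcal A}V(f_{a,s};c,\gamma).$$
The function of $c$ being minimized is positive and continuous. Under (D2) it diverges at both $0$ and $\infty$, so it has a minimizer $c_0$ and $0<\Gamma<\infty$. For $c=c_0$, the inner minimizer $\gamma(s)$ is unique by strict convexity, and is continuous and positive. Extend it by constants outside $I$, and put $\mathcal H_n=[s_-h_n/2,\,2s_+h_n]$.

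Our first result identifies $\Gamma$ as the minimax constant.

**Theorem 1.** *Assume (K), (D1) and (D2).*

*i) Every bootstrap selector satisfies*
$$\liminf_{n\to\infty}n^{2r}\sup_{f\in\mathcal F}\mathbb E_f\mathcal E_n^2\ge\Gamma.$$

*ii) The limit exists and equals $\Gamma$ for the smallest exact minimizer over $D_n=\mathcal H_n$, with*
$$g_n(h)^l=c_0^ln^{-r}\Big\{1+\nu\int_0^h\gamma(z/h_n)z^{2k-1}dz\Big\}.\tag{2}$$

*iii) If $g_n=O(h_n)$ uniformly on $D_n\cap\mathcal H_n$, then $\liminf n^{1/(2k+1)}\sup_{\mathcal F}\mathbb E_f\mathcal E_n^2>0$.*

*iv) Part i) also holds for the pilot $\hat\sigma g_n(h/\hat\sigma)$ on $\hat\sigma D_n$, whenever $\hat\sigma$ is a positive statistic with $\hat\sigma=1+O_P(n^{-1/2})$ uniformly on $\mathcal F$.*

The logarithmic derivative of (2) at $h_{0n}$ is asymptotic to a positive multiple of $h_{0n}^{2k-1}$. This is the local form assumed in Theorem 3 of Chacón (2007). Part iii) shows that the pilot size $n^{-1/l}$ used there cannot beat the cross-validation rate, whatever the dependence on $h$.

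Part iv) covers normal reference pilots. For example, let $\hat\sigma$ be the sample standard deviation, and standardize the mixtures above with $j=2,3$ to unit variance. For large $d$, $s(f)$ decreases strictly to zero, so these mixtures can be indexed by $s$ to satisfy (D1) and (D2).

The next result shows that the obstruction is also present at fixed densities. It is an analogue of Le Cam's (1953) theorem on superefficiency.

**Theorem 2.** *Assume (K), and take any two-shape family and any bootstrap selector. The set of $s\in I$ for which $n^r\mathcal E_n\to0$ in probability under both $f_{1,s}$ and $f_{2,s}$ has Lebesgue measure zero.*

Finally, we determine how much one shape can be favored over the other.

**Theorem 3.** *Assume (K), take a two-shape family with $f_1\in W^{2k}$, and let $0<r_2\le r_1\le1/2$. There is a bootstrap selector with*
$$\sup_{s\in I}\mathbb E_{f_{a,s}}\mathcal E_n^2=O(n^{-2r_a}),\qquad a=1,2,$$
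*if and only if*
$$2l\,r_1+(4k+1)\,r_2\le2l.\tag{3}$$
*For $r_1>r$, the pilot functions can be chosen without reference to $f_2$.*

With Gaussian kernels, for instance, one nonrandom pilot function gives the rate $n^{-1/2}$ at all normal densities in a given range of scales. It has rate $n^{-2/9}$ at any other shape in $W^3$ with $s(f)\in I$. At a shape with a different ratio, no pilot function that is root-$n$ on these normal densities has a better uniform exponent.

## 5. Proofs

Throughout, $C$ denotes a generic positive constant, $\|Z\|^2=\mathbb EZ^2$, and $\mathcal D=h\,\partial/\partial h$. Estimates are uniform over $\mathcal F$, which is compact in $W^m$ and hence uniformly bounded. Put
$$v_n(g)=n^{-1}(g\vee h_n)^{-2k-1/2}.$$
Note that $h_n=o(n^{-r/l})$, $h_n^{2k}=o(n^{-1/2})$ and $r<1/2$. Comparing $g$ with $n^{-r/l}$ gives
$$g^l+v_n(g)\ge n^{-r}\qquad(g\ge0).\tag{4}$$

### 5.1. Estimates for the criterion

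Let $\varphi$ be the characteristic function of $f$. For an even Schwartz function $w$, define
$$U(w)=\frac1{2\pi n(n-1)}\sum_{i\ne j}\int w(t)\cos\{t(X_i-X_j)\}\,dt.$$
Then $\mathbb EU(w)=(2\pi)^{-1}\int w|\varphi|^2$, and
$$M_n^*(h,g)=\frac{R(K)}{nh}+U\{A_n(ht)\Lambda(gt)\},\qquad A_n=(1-1/n)\kappa^2-2\kappa.$$
Split $U-\mathbb EU$ into its linear and degenerate parts $U_1$ and $U_2$. Since $f$ is bounded, Parseval's identity gives
$$\|U_1(w)\|^2\le Cn^{-1}\int w^2|\varphi|^2,\qquad\|U_2(w)\|^2\le Cn^{-2}\int w^2.\tag{5}$$

**Lemma 1.** *Let $w_{h,g}(t)=t^jp(ht)q(gt)$, where $p,q$ are even Schwartz functions and $j$ is even, $2\le j\le2k$. For $\rho>0$,*
$$\Big\|\sup_{h\vee g\ge\rho}|(U-\mathbb EU)(w_{h,g})|\Big\|\le C\big(n^{-1}\rho^{-j-1/2}+n^{-1/2}\rho^{-j/2}\big).$$

*Proof.* The function $w_{h,g}$ is the integral of its mixed derivative over $[h,\infty)\times[g,\infty)$. For every $N$, that derivative is bounded by $C_N|t|^{j+2}(1+z|t|)^{-N}$, where $z=h\vee g$. By (5) and the boundedness of $\theta_{j/2}$, its image under $U-\mathbb EU$ has norm at most
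$$C(n^{-1}z^{-j-5/2}+n^{-1/2}z^{-j/2-2}).$$
Integrate this over $\{h\vee g\ge\rho\}$, whose area element is $2z\,dz$, and apply Minkowski's inequality. ∎

The bound tends to zero when $\rho\ge h_n/C$. Also, $\mathbb EU(w_{h,g})\to p(0)q(0)\theta_{j/2}$ as $h,g\to0$. For $i=1,2$ we can write
$$\Big(u\frac d{du}\Big)^iA_n(u)=u^{2k}p_i(u)+n^{-1}u^k\tilde p_i(u),$$
where $p_i,\tilde p_i$ are even Schwartz functions and $p_i(0)=(2k)^{i-1}\nu$. Similarly, $\partial\Lambda(gt)/\partial(g^l)=t^lq(gt)$ with $q$ even, Schwartz and $q(0)=-\lambda$. Since $A_n(0)\to-1$, Lemma 1 yields
$$\mathcal D^iM_n^*(h,g)=(-1)^i\frac{R(K)}{nh}+(2k)^{i-1}\nu\theta_kh^{2k}+o(h_n^{2k}),\qquad i=1,2,\tag{6}$$
$$g\frac{\partial}{\partial g}\mathcal DM_n^*(h,g)=O(h_n^{2k}),\tag{7}$$
$$\beta_n(h,g):=\frac{\partial M_n^*(h,g)}{\partial(g^l)}=\lambda\theta_{l/2}+o(1).\tag{8}$$
These remainders are measured by $\|\sup|\cdot|\,\|$, with the supremum over $h\in[h_n/C,Ch_n]$ and $0\le g\le\bar g_n$, for any $\bar g_n\to0$. Taking expectations at $g=0$ shows that $M$ also satisfies (6).

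Next,
$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+\frac1{2\pi}\int\{1-\kappa(ht)\}^2|\varphi(t)|^2dt+O(1/n).$$
The middle term is bounded away from zero when $h$ is, and is asymptotic to $\nu\theta_kh^{2k}/(2k)$ as $h\to0$. Hence $h_{0n}\sim s(f)h_n$ uniformly. By (6), $\mathcal D^2M\asymp h_n^{2k}$ on $\mathcal H_n$, so $h_{0n}$ is the only zero of $\mathcal DM$ there. The intermediate value theorem, applied to $\mathcal DM(h)$ as a function of $s$, now gives the following fact.

**(F)** If $h/h_n$ tends to an interior point $s_0$ of $I$, then for each $a$ there are $s_n\to s_0$ with $h_{0n}(f_{a,s_n})=h$ for large $n$.

We also need a finer description of
$$\Delta_n(h,g)=\frac{\mathcal DM_n^*(h,g)-\mathcal DM(h)}{\nu h^{2k}}.$$

**Lemma 2.** *Let $h\in\mathcal H_n$, $g\to0$ and $\rho=g\vee h_n$, and suppose that $(h/\rho,g/\rho)$ converges. Then*
$$\mathbb E\Delta_n=-\lambda g^l\{\theta_m+o(1)\},\qquad\Delta_n-\mathbb E\Delta_n=v_n(g)N_n+R_n,$$
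*with the following properties.*

*i) Along densities converging in $\mathcal F$, $N_n$ tends in distribution and in second moment to $N(0,\varsigma\theta_0)$. The constant $\varsigma>0$ does not depend on the density.*

*ii) $\|R_n\|=o\{g^l+v_n(g)\}$. On bounded subsets of $W^{2k}$, also $\|R_n\|=o\{v_n(g)\}+O(n^{-1/2})$.*

*iii) If $g/h_n\to\infty$, then $\varsigma=2R(\bar L^{(2k)})$. In this case $N_n$ can be taken free of $h$, and ii) holds for $\sup_{h\in\mathcal H_n}|R_n|$.*

*Proof.* The formula for the mean follows, uniformly in $h$, from $|\Lambda(gt)-1|\le C|gt|^l$ and dominated convergence. By Lemma 1, the term involving $\tilde p_1$ contributes $O(h_n^{k+1})=o(n^{-1/2})$ to the centered part.

It remains to treat $w(t)=t^{2k}p_1(ht)\Lambda(gt)/\nu$. By (5),
$$\|U_1(w)\|^2\le Cn^{-1}\rho^{l-2k}=C\rho^{1/2}\rho^lv_n(g).$$
Since $\rho^l\le g^l+v_n(g)$, this is $o[\{g^l+v_n(g)\}^2]$. On bounded subsets of $W^{2k}$, (5) gives $O(1/n)$ instead. This proves ii) with $N_n=U_2(w)/v_n(g)$.

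Write $w(t)=\rho^{-2k}w_n(\rho t)$. Then $w_n$ converges in the Schwartz space to some $w_0\ne0$. Let $J_n$ be the degenerate projection of $\rho^{-1}\check w_n\{(x-y)/\rho\}$, where $\check w_n$ is the inverse Fourier transform. Put $J_n^{(2)}(x,y)=\mathbb EJ_n(X,x)J_n(X,y)$.

Theorem 1 of Hall (1984) states that $\sum_{i<j}J_n(X_i,X_j)$ is asymptotically centered normal, with variance $n^2\mathbb EJ_n^2/2$, provided that
$$\mathbb E(J_n^{(2)})^2+n^{-1}\mathbb EJ_n^4=o\{(\mathbb EJ_n^2)^2\}.$$
A quantile transformation allows the density to vary with $n$.

The centering terms in $J_n$ are bounded, so $\mathbb EJ_n^2\sim\theta_0R(\check w_0)/\rho$ and $\mathbb EJ_n^4=O(\rho^{-3})$. As an operator on $L_2(f)$, $J_n$ has norm at most $\sup f\cdot\sup|w_n|$, so $\mathbb E(J_n^{(2)})^2=O(1/\rho)$. Hall's condition holds because $\rho\to0$ and $n\rho\to\infty$. This proves i) with $\varsigma=\pi^{-1}\int w_0^2$.

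If $g/h_n\to\infty$, then $w_0(u)=u^{2k}\Lambda(u)$, which gives the stated $\varsigma$. Differentiating $w$ in $h$ multiplies the bounds obtained from (5) by at most $C/g$. Integration over $\mathcal H_n$ contributes the factor $O(h_n/g)=o(1)$, which proves iii). ∎

### 5.2. Reduction to a limit problem

The next lemma says that, in a normal location problem, an arbitrary penalty does no better than a linear one. It combines the envelope of Moreau (1965) with the classical device of averaging over a long interval of locations.

**Lemma 3.** *Let $u:\mathbb R\to(-\infty,\infty]$ be finite somewhere. For $a\in\mathcal A$, let $\tau_a>0$ and let $Z_a$ be a normal variable, possibly degenerate. Suppose that for every $a$ and every real $t$ there is a random minimizer $Y$ of*
$$y\mapsto\tfrac12(y-t-Z_a)^2+\tau_au(y)$$
*with $\mathbb E(Y-t)^2\le Q$. Then there is one $\gamma\in\mathbb R$ such that $\mathbb E(Z_a-\gamma\tau_a)^2\le Q$ for all $a$.*

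*Proof.* Put $e_a(\xi)=\inf_y\{(y-\xi)^2/2+\tau_au(y)\}$. The function $\Psi_a(\xi)=\xi^2/2-e_a(\xi)$ is a supremum of affine functions, and every minimizer at $\xi$ is a subgradient of $\Psi_a$ at $\xi$.

By Chebyshev's inequality there is a constant $C_a$ with this property: for each $t$ there exist $\xi_a(t)$ and $y_a(t)$, both within $C_a$ of $t$, such that $y_a(t)$ is a minimizer at $\xi_a(t)$. Therefore $\Psi_a$ is finite everywhere. Monotonicity of subgradients gives $|\Psi_a'(\xi)-\xi|\le2C_a+1$ wherever the derivative exists, so $e_a$ is Lipschitz.

It follows that $e_a(t)=\tau_au\{y_a(t)\}+O(1)$, uniformly in $t$. For any other index $b$, we have $e_b(t)\le\tau_bu\{y_a(t)\}+C_a^2/2$. Interchanging $a$ and $b$, we see that $e_a/\tau_a-e_b/\tau_b$ is bounded. Hence there are $T_j\to\infty$ and $\gamma\in\mathbb R$ with $e_a(T_j)/T_j\to\gamma\tau_a$ for every $a$.

For almost every $t$, $e_a$ is almost surely differentiable at $t+Z_a$, and then $Y-t=Z_a-e_a'(t+Z_a)$. Averaging over $t\in[0,T_j]$ and using Jensen's inequality,
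$$Q\ge\mathbb E\Big\{Z_a-\frac{e_a(T_j+Z_a)-e_a(Z_a)}{T_j}\Big\}^2.$$
Let $j\to\infty$ and apply Fatou's lemma. ∎

Now fix a bootstrap selector, and let $n$ run through any infinite set. Let $h_*/h_n$ tend to an interior point $s_0$ of $I$, let $n^{-1/2}\le\delta_n\to0$, and let $0\le Q<\infty$. Consider the following local accuracy hypothesis.

**(H)** For every $a$ and every sequence $t_n\to0$ there are $s_n\to s_0$ such that, under $f_{a,s_n}$,
$$\log(h_{0n}/h_*)=t_n\{1+o(1)\},\qquad\limsup_n\mathbb E\min(\mathcal E_n^2/\delta_n^2,B)\le Q\quad\text{for all }B>0.$$

By (F), this holds whenever $\limsup\delta_n^{-2}\sup_{\mathcal F}\mathbb E\mathcal E_n^2\le Q$.

**Proposition 1.** *Assume (K), (D1) and (H). There are values $g_*$ of $g_n$, taken at points $h_*\{1+O(\delta_n)\}$, with the following properties.*

*i) For large $n$ and all $h\in D_n\cap\mathcal H_n$,*
$$\lambda\{g_n(h)^l-g_*^l\}\ge-Ch_n^{2k}\{\delta_n+|\log(h/h_*)|\}.\tag{9}$$

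*ii) Put $\epsilon_n=\delta_n+g_*^l+v_n(g_*)$. Every subsequence has a further subsequence along which $(\delta_n,g_*^l,v_n(g_*))/\epsilon_n\to(\omega,\omega_1,\omega_2)$ and Lemma 2 applies at $(h_*,g_*)$. Moreover, for some $\gamma\in\mathbb R$,*
$$\omega_1^2\lambda^2(\theta_m-\gamma\theta_{l/2})^2+\omega_2^2\varsigma\theta_0\le\omega^2(2k+1)^2\theta_k^2\,Q\tag{10}$$
*at every density $f_{a,s_0}$.*

*Proof.* Fix one index $a$ and use (H) with $t_n=0$. For a large constant $B_0$ and large $n$, the selector lies with probability at least $1/2$ in
$$\mathcal W_n=\{h\in D_n:|\log(h/h_*)|\le B_0\delta_n\}.$$
Choose $g_*\in g_n(\mathcal W_n)$ with $\lambda g_*^l\le\inf_{\mathcal W_n}\lambda g_n^l+n^{-2}$.

By (6) and (8), there is a sample for which $H^*\in\mathcal W_n$ and, throughout the relevant range, $|\mathcal DM_n^*|\le Ch_n^{2k}$ and $1/C\le\beta_n/\lambda\le C$. For this sample, (1) and the mean value theorem give
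$$-n^{-2}\le Ch_n^{2k}|\log(h/H^*)|+b\lambda\{g_n(h)^l-g_n(H^*)^l\}$$
for some $b\in[1/C,C]$. Since $\lambda g_n(H^*)^l\ge\lambda g_*^l-n^{-2}$, we obtain (9).

For ii), write $h=h_*e^{\epsilon_ny}$ and set
$$\zeta_n=(2k+1)\nu\theta_kh_*^{2k}\epsilon_n^2,\qquad u_n(y)=\lambda\{g_n(h)^l-g_*^l\}/\zeta_n,$$
with $u_n(y)=\infty$ if $h\notin D_n$. Here $\theta_k$ is the value common to all $f_{a,s_0}$. Note that $n^{-2}=o(\zeta_n)$.

We use epi-convergence, a standard tool for constrained minimizers (Geyer 1994). Every sequence of extended real functions $u_n$ on $\mathbb R$ has a subsequence with a limit $u:\mathbb R\to[-\infty,\infty]$ in the following sense (Dal Maso 1993, Proposition 8.1 and Theorem 8.5):

- $\liminf u_n(y_n)\ge u(y)$ whenever $y_n\to y$;
- for each $y$, some sequence $y_n\to y$ satisfies $u_n(y_n)\to u(y)$.

Take such a subsequence along which the ratios in ii) and in Lemma 2 also converge. This choice does not involve the density.

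Fix $a$ and $t$, and take the densities given by (H) for $t_n=t\epsilon_n$. Put $\tau_a=\theta_{l/2}(f_{a,s_0})$. Apply Taylor's formula in $\log h$ at $g=g_*$, using (6), and then the mean value theorem in $g^l$, using (8). Uniformly for bounded $y$ with $h\in D_n$,
$$\frac{M_n^*\{h,g_n(h)\}-M_n^*(h_*,g_*)}{\zeta_n}=\frac{y^2}2-\xi_ny+o_P(1)+\{\tau_a+o_P(1)\}u_n(y),\tag{11}$$
where $\xi_n=-\epsilon_n\mathcal DM_n^*(h_*,g_*)/\zeta_n$. By (6) and Lemma 2, $\xi_n$ tends in distribution to $t+Z_a$, where
$$(2k+1)\theta_kZ_a\sim N(\omega_1\lambda\theta_m,\ \omega_2^2\varsigma\theta_0).$$

Each $u_n$ vanishes somewhere in $[-B_0,B_0]$, so $u$ is not identically $\infty$. Nor can $u$ take the value $-\infty$. If it did, (11) would tend to $-\infty$ in probability along a bounded sequence of points. But under the densities used to define $\mathcal W_n$, the selector lies in $\mathcal W_n$ with probability at least $1/2$. There $u_n\ge-o(1)$, so (11) is at least $-O_P(1)$, contradicting (1).

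By (H), $Y_n=\epsilon_n^{-1}\log(H^*/h_*)$ is tight. Any joint subsequential limit $(Y,t+Z_a)$ of $(Y_n,\xi_n)$ satisfies $\mathbb E(Y-t)^2\le\omega^2Q$. Take an almost surely convergent representation of these variables and of the suprema of the remainders in (11).

By (1), (11) and the two properties of $u$, almost surely
$$\tfrac12(Y-t-Z_a)^2+\tau_au(Y)\le\tfrac12(y-t-Z_a)^2+\tau_au(y)\qquad\text{for all }y.$$
It suffices here to check a countable set of $y$ that is dense in the finite part of the graph of $u$. Lemma 3 now gives $\mathbb E(Z_a-\gamma'\tau_a)^2\le\omega^2Q$ for one $\gamma'$ and all $a$. If $\omega_1>0$, rescaling $\gamma'$ gives (10). If $\omega_1=0$, dropping the squared mean gives (10). ∎

We record two consequences. First, (9) applied in both directions shows that any two applications of the proposition to the same selector give values with
$$|g_*^l-\tilde g_*^l|=O(h_n^{2k}).\tag{12}$$
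Second, if $\psi(f_{a,s_0})$ is not constant in $a$, the left side of (10) can vanish for all $a$ only when $\omega_1=\omega_2=0$. Since $\omega+\omega_1+\omega_2=1$, this rules out $\omega=0$. Thus, in that case,
$$g_*^l+v_n(g_*)=O(\delta_n).\tag{13}$$

### 5.3. Proof of Theorem 1

*Part i).* Suppose that $n^{2r}\sup_{\mathcal F}\mathbb E\mathcal E_n^2\le Q$ along a subsequence. Then (H) holds at every interior $s_0$, with $\delta_n=n^{-r}$ and $h_*=s_0h_n$.

By continuity, (D2) holds at some interior point. There (13) shows that $n^{r/l}g_*\to c\in(0,\infty)$ along a further subsequence. By (12), the same $c$ is obtained at every interior $s_0$. Hence $\omega_1/\omega=c^l$, $\omega_2/\omega=c^{-2k-1/2}$ and $\varsigma=2R(\bar L^{(2k)})$, and (10) gives
$$\min_\gamma\max_aV(f_{a,s_0};c,\gamma)\le Q.$$
This extends to the endpoints of $I$ by continuity. Thus $Q\ge\Gamma$.

*Part ii).* We begin with a calculation that will also serve for Theorem 3. Let $g\to0$ with $g/h_n\to\infty$. Suppose that, on $\mathcal H_n$,
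$$g_n(h)=g\{1+O(h_n^{2k})\},\qquad\mathcal D(g_n^l)(h)=\nu g^lh^{2k}\tilde\gamma_n(h),\tag{14}$$
where the $\tilde\gamma_n$ are continuous and uniformly bounded. The total derivative of $M_n^*\{h,g_n(h)\}$ in $\log h$ is $\mathcal DM(h)+\nu h^{2k}S_n(h)$, where by (7)
$$S_n(h)=\Delta_n(h,g)+g^l\tilde\gamma_n(h)\beta_n\{h,g_n(h)\}+O(h_n^{2k}).\tag{15}$$
The remainder is uniform in the same sense as in (7).

At an exact minimizer over $\mathcal H_n$ we have $|\mathcal DM(H^*)|\le\nu (H^*)^{2k}|S_n(H^*)|$. This is an equality at an interior point, and follows from the sign of the total derivative at an endpoint. Since $\mathcal D^2M\asymp h_n^{2k}$,
$$|\mathcal E_n|\le C|S_n(H^*)|.\tag{16}$$

For the pilot (2), take $g=c_0n^{-r/l}$. Lemma 2 and (8) give
$$n^rS_n(h)=-\lambda c_0^l\{\theta_m-\gamma(h/h_n)\theta_{l/2}\}+c_0^{-2k-1/2}N_n+o(1),$$
again uniformly in mean square.

Let the parameters of the density converge to $(a,s)$. By (16), $H^*/h_n\to s$ in probability, so $H^*$ is interior with probability tending to one. Consequently
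$$n^r\mathcal E_n=-\frac{n^rS_n(H^*)}{(2k+1)\theta_k}+o_P(1).$$
The limit law has second moment $V\{f_{a,s};c_0,\gamma(s)\}$.

By Lemma 2 i), the variables $N_n^2$ are uniformly integrable. By (16), so are $n^{2r}\mathcal E_n^2$. The second moments therefore converge, and by compactness they do so uniformly in $(a,s)$. The maximum of the limit is $\Gamma$.

*Part iii).* If the claim fails, (H) holds along a subsequence with $\delta_n=h_n^{1/2}$ and $Q=0$. Then (10) forces $\omega_2=0$. But $g_*=O(h_n)$ gives $v_n(g_*)\asymp\delta_n$ and $g_*^l=o(\delta_n)$, so $\omega_2>0$.

*Part iv).* The statistic $H^*/\hat\sigma$ satisfies (1) for the criterion $M_n^*(\hat\sigma h,\hat\sigma g)$ and the nonrandom pilot $g_n$. This criterion satisfies (6) and (8) in probability. By (6) and (7), its derivative in $\log h$ at $(h_*,g_*)$ differs from that of $M_n^*$ by $O_P(n^{-1/2}h_n^{2k})$. This does not affect the limit of $\xi_n$.

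When $n^r\mathcal E_n$ is tight, division by $\hat\sigma$ changes the relative error by $o_P(n^{-r})$, so (H) is preserved. The proofs of Proposition 1 and of part i) use nothing else about the criterion or the selector. ∎

### 5.4. Proof of Theorem 2

Suppose that the logarithms of the scales in question form a set of positive measure. By Egorov's theorem, it has a compact subset $E_1$ of positive measure, interior to $\log I$, on which $\mathbb E\min(n^{2r}\mathcal E_n^2,1)\to0$ uniformly for both shapes.

Lebesgue's density theorem and a second use of Egorov's theorem give a compact set $E_2\subset E_1$ of positive measure such that
$$\sup_{x\in E_2}\operatorname{dist}(x+t,E_1)=o(|t|)\qquad(t\to0).$$

We have $h_{0n}(f_{a,s})=s\,h_{0n}(f_a)$, and $d_n=\log\{h_{0n}(f_1)/h_{0n}(f_2)\}\to0$. The difference set $E_2-E_2$ contains a neighborhood of zero. So for large $n$ there is $x_n$ with both $x_n$ and $x_n+d_n$ in $E_2$.

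Put $h_*=e^{x_n}h_{0n}(f_1)=e^{x_n+d_n}h_{0n}(f_2)$, and pass to a subsequence along which $x_n$ converges. Choosing scales with logarithms in $E_1$, we obtain (H) with $\delta_n=n^{-r}$ and $Q=0$. Then (10) forces $\omega_1=\omega_2=0$, contradicting (4). ∎

### 5.5. Proof of Theorem 3

Under $f_{1,s}$, put $b_n(s,h,g)=\mathbb E\Delta_n(h,g)/g^l$ and $\bar\beta_n(s,h,g)=\mathbb E\beta_n(h,g)$. Each is a linear combination, with bounded coefficients, of integrals
$$s^{-j-1}\int t^jp(ht/s)q(gt/s)|\varphi_1(t)|^2dt,\qquad j\le2m.$$
Here $\varphi_1$ is the characteristic function of $f_1$, and $p(u)$, $q(u)$, $up'(u)$ and $uq'(u)$ are bounded. Hence, for $s$ in a compact range, $b_n$ and $\bar\beta_n$ are bounded and uniformly Lipschitz in $(\log s,\log h,\log g)$.

By (8), $\bar\beta_n/\lambda$ is positive and bounded away from zero. If $g\to0$ and $g/h_n\to\infty$, Lemma 1 gives
$$g^l\Big\|\sup_{h\in\mathcal H_n,\ g'\ge g/2}|\beta_n(h,g')-\bar\beta_n(s,h,g')|\Big\|=o(n^{-1/2}).\tag{17}$$

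*Sufficiency.* For $r_1\le r$, use Theorem 1 ii). Otherwise take $g=n^{-2(1-r_1)/(4k+1)}$. Then $g/h_n\to\infty$ and, by (3),
$$v_n(g)=n^{-r_1}\le g^l\le n^{-r_2}.$$
Put
$$\gamma_n(s,h)=-\frac{b_n(s,h,g)}{\bar\beta_n(s,h,g)},\qquad\tilde\gamma_n(h)=\gamma_n\Big(\frac h{h_{0n}(f_1)},h\Big).$$
Thus $\tilde\gamma_n(h)$ cancels the bias at the scale for which $h$ is optimal. Define $g_n$ by the differential equation in (14), with value $g$ at the left endpoint of $\mathcal H_n$. Let $H^*$ be the smallest exact minimizer over $\mathcal H_n$.

Under $f_{2,s}$, Lemma 2, (15) and (16) give $\|\mathcal E_n\|=O(g^l)$.

Under $f_{1,s}$, Lemma 2, (15), (17) and the Lipschitz property give
$$S_n(h)=g^l\bar\beta_n(s,h,g)\{\tilde\gamma_n(h)-\gamma_n(s,h)\}+O(n^{-r_1}),$$
uniformly in mean square. The first term is at most $Cg^l|\log(h/h_{0n})|$ in absolute value. At $h=H^*$ it can be absorbed into the left side of (16). Hence $\|\mathcal E_n\|=O(n^{-r_1})$.

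*Necessity.* Suppose that the two rates are attained but (3) fails. Then $r_1>r$.

Apply Proposition 1 to both shapes with $\delta_n=n^{-r_2}$. By (13), $g_*^l=O(n^{-r_2})$. Apply it again to the first shape alone with $\delta_n=n^{-r_1}$, and call the resulting pilot value $g$. By (12), $g^l=O(n^{-r_2})$.

Put $v=v_n(g)$. Since (3) fails and $r_1>r$, we have $n^{-r_1}=o(v)$. Thus $\omega=0$ in the second application, and (10) gives $\omega_2=0$. Therefore $v=o(g^l)$, and by (4), $g/h_n\to\infty$.

Choose $\eta_n>0$ with $n^{-r_1}=o(\eta_n)$ and $\eta_n=o(v)$. Take two independent samples from rescalings of $f_1$ whose optimal bandwidths are $h_*$ and $h_*e^{\eta_n}$. Let $H,H'$ be the selected bandwidths and $G,G'$ their pilot values. The assumed rate gives
$$\log(H/h_*)=o_P(\eta_n),\qquad\log(H'/H)=\eta_n\{1+o_P(1)\}.$$

By (9), $\lambda(G^l-g^l)\ge-O_P(\eta_nh_n^{2k})$. Comparing in (1) with the point at which $g_n$ equals $g$, and using (6) and (8), gives the matching upper bound. Hence $\log(G/g)=o_P(\eta_n)$, and the same holds for $G'$.

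For the criterion computed from the first sample, write
$$M_n^*(H',G')-M_n^*(H,G)=\nu h_*^{2k}\hat\alpha\log(H'/H)+\hat\beta\{(G')^l-G^l\}.\tag{18}$$
Here $\hat\alpha$ and $\hat\beta$ are averages of $\mathcal DM_n^*/(\nu h_*^{2k})$ and of $\beta_n$ over points within relative distance $O_P(\eta_n)$ of $(h_*,g)$. Define $\hat\alpha'$ and $\hat\beta'$ by the same identity for the criterion computed from the second sample.

Let $b_n$ and $\bar\beta_n$ now denote their values at $(s,h_*,g)$, where $s$ is the scale of the first sample. From (6), (7), Lemma 2, (17) and the Lipschitz property,
$$\frac{\hat\alpha}{\hat\beta}=\frac{g^lb_n+vN_n}{\bar\beta_n}+o_P(v),\qquad\frac{\hat\alpha'}{\hat\beta'}=\frac{g^lb_n+vN_n'}{\bar\beta_n}+o_P(v).$$
The variables $N_n$ and $N_n'$ are independent and have the same nondegenerate centered normal limit.

By (1), the difference (18) is at least $-n^{-2}$ for the first sample and at most $n^{-2}$ for the second. Divide these inequalities by $\hat\beta/\lambda$ and $\hat\beta'/\lambda$, which are positive with probability tending to one, and subtract. The pilot values cancel, leaving
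$$N_n-N_n'\ge-o_P(1)-O_P\Big(\frac{n^{-2}}{h_n^{2k}\eta_nv}\Big)=-o_P(1).$$
This is impossible, because $N_n-N_n'$ has a nondegenerate centered normal limit. ∎
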